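# Arbitrary Local Dynamics of the `minvar` Algorithm Near a Unique Best Piecewise Linear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `minvar` algorithm fits a continuous piecewise linear (PL) map by moving the interior vertices of a triangulation. Groff, Khargonekar and Koditschek proved local convergence when the target is a nondegenerate PL function, and proposed extending this to convergence to a locally best approximation of other targets. We show that the extension is false in every dimension $d\ge2$.

Take any combinatorial type of triangulation with an interior vertex, and almost any PL function $f^*$ of that type. Arbitrarily close to $f^*$ in $L_p$, $p<\infty$, there are polynomial targets with the following properties. The function $f^*$ is the unique best $L_2$ approximation among PL maps with no more simplices and no new boundary vertices. Its mesh is an unstable fixed point of `minvar` for every regularization parameter. Near that mesh, a rescaled iterate of the unregularized algorithm approximates, in $C^r$, any prescribed smooth embedding of the $d$-ball. We also construct a polynomial diffeomorphism for which no bounded sequence of regularization parameters gives convergence from a certain open set of meshes, even with finely sampled data.

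## 1 Introduction

This paper determines a limit to the local convergence theory of `minvar`. The algorithm was introduced in [6] for applications that need both a map and its inverse, since an invertible PL map can be inverted explicitly. It computes a least squares affine fit on each simplex, and then moves each interior vertex to the point where the surrounding fits agree best. A parameter $\lambda\ge0$ penalizes long moves.

The theorem of [6] concerns a target that is itself a nondegenerate PL function. With $\lambda=0$, the correct combinatorial structure and a good initial mesh, the vertices converge quadratically. For other targets the authors expect a linear rate (their Section 4). They propose proving convergence to a locally best approximation whenever one exists (their Section 6).

We give counterexamples in which the approximation problem is well behaved. The best approximation is unique, the squared error grows quadratically away from it, and it is a fixed point of `minvar`. Nevertheless the iteration near it can imitate any smooth embedding of the $d$-ball (Theorem 1). Such targets exist arbitrarily close, in $L_p$ with $p<\infty$, to almost every PL function on a triangulation with an interior vertex. The restriction $p<\infty$ is necessary. A second construction shows that tuning $\lambda$ does not repair the algorithm (Theorem 2).

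The mechanism is geometric. A facet with only one movable vertex pivots about a fixed hinge. We build functions near such a facet that are exactly orthogonal to every continuous PL map on every nearby mesh. Adding one to the target changes the approximation error on those meshes only by a constant. It does change the two affine fits next to the facet, by an arbitrary function of the pivot angle, and `minvar` responds to this change.

Related iterations for discontinuous piecewise polynomials are studied in [1, 5, 11], and a moving mesh method for variational problems in [12]. Local convergence for another parameterization of PL regression is treated in [7]. We know of no published convergence result for `minvar` in dimension $d\ge2$ beyond [6]. The Gauss–Newton method can also be unstable at a minimizer with a large residual, but there damping restores convergence [3]. The instability found here survives all damping.

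Realizing arbitrary dynamics within a restricted class of systems is an established theme; see Poláčik [9] for parabolic equations and Turaev [13] for maps close to the identity. We borrow three ideas. The factors of a composition are placed on disjoint regions, as in Ruelle and Takens [10]. Flows are split into elementary maps, as in [13] and in the work of Duan, Li, Ji and Cai on narrow networks [4]. The last step of Claim 3 is a simple instance of Borevich's analysis of matrix groups containing the diagonal matrices [2].

Sections 2 and 3 fix the setting. Section 4 proves the main theorem, and Section 5 gives the example for all $\lambda$. Appendix A contains three auxiliary claims.

## 2 Triangulations and Best Approximations

### 2.1 Piecewise linear functions

Throughout, $d\ge2$ and $D\subset\mathbb R^d$ is a compact connected $d$-manifold with boundary. It carries a triangulation $\mathcal T(P^*,\mathcal S)$ with combinatorial structure $\mathcal S$, with $d$-simplices $S_0^*,\dots,S_{N-1}^*$, and with at least one interior vertex.

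As in the analysis of [6], boundary vertices do not move. A mesh is therefore a point $P=(p_i)\in\mathbb R^K$ listing the interior vertices. For $P$ near $P^*$, the complex $\mathcal T(P,\mathcal S)$ also triangulates $D$, with simplices $S_j(P)$. We write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for the norms and inner product of functions on $D$, and $\|\cdot\|$ for Euclidean and operator norms. PL functions are continuous and take values in $\mathbb R^d$.

Let $L=(L_j)$ be a list of affine maps, one for each simplex, with linear parts $A_j(L)$. For an interior vertex $p_i$ contained in $N_i$ simplices, put
$$
B_{ij}(L)=A_j(L)-\frac1{N_i}\sum_{S_l\ni p_i}A_l(L),\qquad H_i(L)=\sum_{S_j\ni p_i}B_{ij}(L)^TB_{ij}(L).
$$
Fix a PL function $f^*$ on $\mathcal T(P^*,\mathcal S)$, with affine pieces $L^*=(L_j^*)$. When the argument $L$ is omitted, it is $L^*$. Following [6], $f^*$ is *nondegenerate* if every $H_i$ is invertible. Constants $C$ depend only on $f^*$ unless stated otherwise.

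The class of *competitors* $\mathcal A$ consists of all PL functions on triangulations of $D$ that have at most $N$ $d$-simplices and whose boundary vertices are among those of $\mathcal T(P^*,\mathcal S)$. Their interior vertices and combinatorial structures are unrestricted.

A function $h$ is *balanced* if $\int_{S_j^*}h\,\ell=0$ for every $j$ and every scalar affine function $\ell$.

### 2.2 Hinged facets and regular functions

By Claim 1, some $d$-simplex has exactly one interior vertex. Label it $S_0^*=\operatorname{conv}(p_0^*,b_1,\dots,b_d)$, and let $\alpha_0,\dots,\alpha_d$ be its barycentric coordinates. Put $v_k=b_k-p_0^*$ and $n_k=\nabla\alpha_k$ for $1\le k\le d$. These are dual bases.

Let $F_k$ be the facet of $S_0^*$ opposite $b_k$, and let $S_k^*$ be the simplex on its other side. As $p_0$ moves, $F_k$ pivots about its *hinge* $\operatorname{conv}\{b_l:l\ne k\}$. The moved facet lies in the hyperplane
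$$
\{\alpha_k=\sigma_k(P)\,\alpha_0\},\qquad \sigma_k(P)=\alpha_k(p_0)/\alpha_0(p_0).
$$
Continuity of $f^*$ gives $A_k-A_0=\kappa_kn_k^T$ for a vector $\kappa_k$. Define $d\times d$ matrices $C_k$ and $G$ by
$$
C_k=(d+1)\left(\frac{B_{0k}}{|S_k^*|}-\frac{B_{00}}{|S_0^*|}\right)^{T},\qquad G_{lk}=n_l^TH_0^{-1}C_k\kappa_k. \tag{1}
$$

We call $f^*$ *regular* if it is nondegenerate, its $N$ affine pieces are distinct, and, for some choice of $S_0^*$, the matrix $G$ is invertible and $G^{-1}$ has no zero entry.

Claim 2 shows that for every combinatorial structure with an interior vertex, almost every choice of vertex positions and values is regular. On the uniform planar mesh made by cutting squares along parallel diagonals, almost every choice of values is regular.

## 3 The `minvar` Iteration

For a target $f$, let $L_j(f,P)$ be its $L_2(S_j(P))$ projection onto affine maps, and let $L(f,P)$ be the list of these fits. One step of `minvar` moves $p_i$ to the minimizer of
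$$
\sum_{S_j\ni p_i}\Big\|L_j(x)-\frac1{N_i}\sum_{S_l\ni p_i}L_l(x)\Big\|^2+\lambda\|x-p_i\|^2 .
$$
The new value at each vertex is the mean of the adjacent fits there. These values do not affect later steps, so the algorithm is a map $P\mapsto M_\lambda(P)$.

For $L$ near the pieces $L^*$ of a nondegenerate $f^*$, the minimizer with $\lambda=0$ is
$$
Y_i(L)=p_i^*-H_i(L)^{-1}\sum_{S_j\ni p_i}B_{ij}(L)^T\big(L_j(p_i^*)-f^*(p_i^*)\big).
$$
Thus $Y$ is smooth, $Y(L^*)=P^*$, and its derivative in a direction $U=(U_j)$ is
$$
\big(Y'(L^*)U\big)_i=-H_i^{-1}\sum_{S_j\ni p_i}B_{ij}^TU_j(p_i^*). \tag{2}
$$
With $L=L(f,P)$, we have $M_0(P)=Y(L)$ and
$$
M_\lambda(P)_i=p_i+\big(H_i(L)+\lambda I\big)^{-1}H_i(L)\big(M_0(P)_i-p_i\big). \tag{3}
$$
The closed form printed in [6] divides the variance by $N_i$. This rescales $\lambda$ at each vertex and affects none of our arguments.

Replacing $f$ by $x+\mu f(x)$, $\mu>0$, replaces $M_\lambda$ by $M_{\lambda/\mu^2}$. It replaces a best approximation $f^*$ by $x+\mu f^*(x)$. For polynomial $f$ and small $\mu$, the new target is a diffeomorphism onto its image, arbitrarily $C^r$-close to the identity, and the new best approximation is invertible. Hence requiring invertibility excludes none of the behavior below.

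## 4 A Universality Theorem for the `minvar` Algorithm

Write $\mathbb B^k$ for the closed unit ball of $\mathbb R^k$, and put $\mathcal B=\mathbb B^d\times\mathbb B^{K-d}$. If there is only one interior vertex, the second factor is absent.

**Theorem 1.** *Let $d\ge2$, and let $f^*$ be a regular PL function on a triangulation with an interior vertex. Let $T:\mathbb B^d\to\mathbb R^d$ be a smooth embedding, let $r\ge1$ be an integer, and let $1\le p<\infty$ and $\epsilon>0$. There is a polynomial map $f$ with $\|f-f^*\|_p<\epsilon$ and the following properties.*

*(a) The function $f^*$ is the unique best approximation to $f$ in $\mathcal A$. Indeed,*
$$
\|f-s\|_2^2\ge\|f-f^*\|_2^2+\tfrac12\|s-f^*\|_2^2\qquad(s\in\mathcal A). \tag{4}
$$

*(b) For every $\lambda\ge0$, `minvar` started at $P^*$ returns $f^*$, and $M_\lambda'(P^*)$ has a real eigenvalue greater than $1$.*

*(c) There are an integer $m\ge2$ and an invertible affine map $\chi:\mathbb R^d\times\mathbb R^{K-d}\to\mathbb R^K$ such that $\chi^{-1}\circ M_0^m\circ\chi$ is within $\epsilon$ of*
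$$
(\nu,\zeta)\mapsto(T(\nu),0)
$$
*in $C^r(\mathcal B)$. The set $\chi(\mathcal B)$ lies within $\epsilon$ of $P^*$ and is disjoint from its image under $M_0$.*

*(d) For every $\nu\in\mathbb B^d$ there is $\zeta$ with $\|\zeta\|<1$ such that $\chi(\nu,\zeta)$ lies on orbits of $M_0$ that start arbitrarily close to $P^*$.*

*Proof.* We use Propositions 1 and 2 below. For $\xi=(\xi_i)\in\mathbb R^K$, put $\nu_l(\xi)=n_l\cdot\xi_0$. By (7), the vectors $\widehat C_k\kappa_k\in\mathbb R^K$ satisfy $\nu_l(\widehat C_k\kappa_k)=G_{lk}$. Since $G$ is invertible, we can complete $\nu$ to linear coordinates $(\nu,\zeta)$ such that $\zeta$ vanishes on these vectors.

Take the functions $\psi_k$ from Proposition 2, and apply Proposition 1 with $\gamma_k=\psi_k\kappa_k$. In our coordinates, the map $\Phi$ of Proposition 1 is $(G\psi(\nu),0)$. We obtain a polynomial $f$ satisfying (a), for which
$$
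\Psi(\xi)=\eta^{-1}\big(M_0(P^*+\eta\xi)-P^*\big)
$$
fixes $0$ and is as close to $\Phi$ as Proposition 2 requires. The scale $\eta$ can be taken arbitrarily small. Let $\chi(\nu,\zeta)=P^*+\eta\xi$, where $\xi$ has coordinates $(c+\nu,\zeta)$. Parts (ii) and (iii) of Proposition 2 give (c) and (d).

Since $f-f^*$ is balanced, the fits at $P^*$ are $L^*$, and the algorithm returns $f^*$. Differentiating (3) at this fixed point gives
$$
I-M_\lambda'(P^*)=\operatorname{diag}\big((H_i+\lambda I)^{-1}H_i\big)\,\big(I-M_0'(P^*)\big).
$$
The first factor has positive determinant. The second has negative determinant by Proposition 2(i). So the characteristic polynomial of $M_\lambda'(P^*)$ is negative at $1$ and has a larger real root. ∎

**Corollary 1.** *In the setting of Theorem 1, $f$ can be chosen so that (a) and (b) hold and `minvar` with $\lambda=0$ fails to converge from an open set of initial meshes whose closure contains $P^*$.*

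*Proof.* Take $T(\nu)=\nu/2$ and $\epsilon<1/4$. Then $M_0^m$ maps $\chi(\mathcal B)$ into itself. By (c), this compact set contains no fixed point of $M_0$, so no orbit that enters it converges. The meshes whose orbits enter its interior form an open set, and by (d) they accumulate at $P^*$. ∎

With one interior vertex, (c) says that $M_0^m$ is conjugate on $\chi(\mathcal B)$ to a $C^r$-small perturbation of $T$. Hyperbolic sets persist under such perturbations [8]. Thus any horseshoe or hyperbolic attractor of an embedding of the ball occurs for an iterate of `minvar`.

The proof has two parts. Lemmas 1–3 and Proposition 1 show that we can prescribe $d$ functions of one variable in the vertex update while keeping $f^*$ optimal. Lemma 4 and Proposition 2 show that these functions suffice to produce the required dynamics.

### 4.1 Lemmas and Propositions

The first lemma constructs the functions that affect `minvar` but are orthogonal to nearby continuous approximations. For each $k$, fix a vertex $b$ of the hinge of $F_k$. Such a vertex exists because $d\ge2$.

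**Lemma 1.** *There are $\sigma_*>0$ and a neighborhood $\mathcal U$ of $P^*$ with the following property. For each $k$ and each $\Gamma\in C_c^\infty((-\sigma_*,\sigma_*);\mathbb R^d)$ there is $g\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that:*

*(i) For $P\in\mathcal U$, the function $g$ vanishes on $S_j(P)$ for $j\notin\{0,k\}$, and every scalar affine $\ell$ satisfies*
$$
\int_{S_k(P)}g\,\ell=-\int_{S_0(P)}g\,\ell=\ell(b)\,\Gamma(\sigma_k(P)). \tag{5}
$$

*(ii) $\langle g,s\rangle=0$ for every PL function $s$ on $\mathcal T(P,\mathcal S)$ with $P\in\mathcal U$.*

*(iii) $\|g\|_\infty\le C\|\Gamma'\|_\infty$. If $\Gamma$ is supported in $[-\delta,\delta]$, then the support of $g$ has volume at most $C\delta$.*

For $j\in\{0,k\}$, let $\beta_j$ be the barycentric coordinate of $b$ in $S_j(P)$, and put
$$
Z_j^P=\frac{d+1}{|S_j(P)|}\big((d+2)\beta_j-1\big).
$$
Integrating against barycentric coordinates shows that $\int_{S_j(P)}Z_j^P\ell=\ell(b)$ for affine $\ell$. By (5), the only nonzero fits of $g$ are
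$$
L_k(g,P)=Z_k^P\,\Gamma(\sigma_k(P)),\qquad L_0(g,P)=-Z_0^P\,\Gamma(\sigma_k(P)). \tag{6}
$$
For $y\in\mathbb R^d$, let $U^ky$ be the list with entry $Z_k^{P^*}y$ in position $k$, entry $-Z_0^{P^*}y$ in position $0$, and zeros elsewhere. Define $\widehat C_ky=Y'(L^*)U^ky\in\mathbb R^K$. Since $Z_j^{P^*}(p_0^*)=-(d+1)/|S_j^*|$, equations (1) and (2) give
$$
(\widehat C_ky)_0=H_0^{-1}C_ky. \tag{7}
$$

The next two lemmas control perturbations that are uniformly small.

**Lemma 2.** *If $f$ is smooth and $\|f-f^*\|_\infty\le\delta$, then the derivative of $P\mapsto L(f,P)$ at $P^*$ has norm at most $C\delta$.*

For small $\delta$ this gives $\|M_0'(P^*)\|\le C\delta$. So Theorem 1(b) cannot hold with $p=\infty$.

**Lemma 3.** *Let $f^*$ be nondegenerate with distinct pieces, and let $\mathcal U$ be a neighborhood of $P^*$. There is $\rho>0$ such that every $s\in\mathcal A$ with $\|s-f^*\|_2\le\rho$ is PL on $\mathcal T(P,\mathcal S)$ for some $P\in\mathcal U$, and satisfies*
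$$
|\langle h,s-f^*\rangle|\le C\|h\|_\infty\|s-f^*\|_2^2
$$
*for every bounded balanced $h$.*

These lemmas yield the realization result.

**Proposition 1.** *Let $f^*$ be nondegenerate with distinct pieces. Let $\gamma_1,\dots,\gamma_d\in C_c^\infty(\mathbb R;\mathbb R^d)$ vanish at $0$, and put*
$$
\Phi(\xi)=\sum_{k=1}^d\widehat C_k\,\gamma_k(n_k\cdot\xi_0).
$$
*Given $R,\epsilon>0$, $r\ge1$ and $1\le p<\infty$, there are a polynomial map $f$ and $\eta\in(0,\epsilon)$ such that:*

*(i) $f-f^*$ is balanced, $\|f-f^*\|_p<\epsilon$, and (4) holds.*

*(ii) On $\|\xi\|\le R$, the map $\eta^{-1}(M_0(P^*+\eta\xi)-P^*)$ is within $\epsilon$ of $\Phi$ in $C^r$, and each $H_i(L(f,P^*+\eta\xi))$ is within $\epsilon$ of $H_i$.*

In the remaining two statements, $G$ is any invertible matrix whose inverse has no zero entry. A *layer* is a map $\nu\mapsto G\psi(\nu)$, where $\psi(\nu)=(\psi_1(\nu_1),\dots,\psi_d(\nu_d))$ is smooth and acts coordinatewise.

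**Lemma 4.** *Every smooth embedding $T:\mathbb B^d\to\mathbb R^d$ is a limit in $C^r(\mathbb B^d)$ of compositions of layers.*

**Proposition 2.** *Let $T,r,\epsilon$ be as in Theorem 1. There are $\psi_1,\dots,\psi_d\in C_c^\infty(\mathbb R)$ vanishing at $0$, an integer $m\ge2$, a point $c\in\mathbb R^d$, and $R,\delta>0$ with the following property. Suppose that $\Psi$ is smooth on the ball of radius $R$ in $\mathbb R^d\times\mathbb R^{K-d}$, that $\Psi(0)=0$, and that $\Psi$ is within $\delta$ of $(\nu,\zeta)\mapsto(G\psi(\nu),0)$ in $C^r$. Then:*

*(i) $\det(I-\Psi'(0))<0$.*

*(ii) $\Psi^m(c+\nu,\zeta)$ is within $\epsilon$ of $(c+T(\nu),0)$ in $C^r(\mathcal B)$, and $(c,0)+\mathcal B$ is disjoint from its image under $\Psi$.*

*(iii) For each $\nu\in\mathbb B^d$, some point $(c+\nu,\zeta)$ with $\|\zeta\|<1$ has a backward orbit converging to $0$.*

### 4.2 Proofs of Lemmas and Propositions

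*Proof of Lemma 1.* Write $x=y+t(b_k-b)$ with $y$ in the hyperplane $\{\alpha_k=0\}$. Then $\alpha_k(x)=t$ and $\alpha_0(x)=\alpha_0(y)$. Normalize the measure on the hyperplane so that $dx=dy\,dt$.

Choose a smooth scalar function $w$, compactly supported in the relative interior of $F_k$, such that
$$
\int w(y)\ell(y)\,dy=\ell(b)\qquad\text{for all affine }\ell .
$$
A nonnegative bump times a suitable affine function will do, because the Gram matrix of the affine functions on the hyperplane, weighted by the bump, is invertible. In particular, $\int w\alpha_0\,dy=\alpha_0(b)=0$. Define
$$
g(x)=\frac{w(y)}{\alpha_0(y)}\,\Gamma'\!\left(\frac{t}{\alpha_0(y)}\right).
$$
Since $\alpha_0$ is bounded below on the support of $w$, the function $g$ is smooth and (iii) holds.

The support of $w$ has positive distance from $\partial D$ and from every simplex other than $S_0^*$ and $S_k^*$. For small $\sigma_*$ and $\mathcal U$, the support of $g$ therefore lies in $S_0(P)\cup S_k(P)$ and misses the other simplices. Within that support, $S_k(P)$ is the region $t\le\sigma_k(P)\alpha_0(y)$. The substitution $t=\sigma\alpha_0(y)$ gives
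$$
\int_{S_k(P)}g\,\ell=\int_{-\infty}^{\sigma_k(P)}\Gamma'(\sigma)\int w(y)\Big[\ell(y)+\sigma\alpha_0(y)\big(\ell(b_k)-\ell(b)\big)\Big]dy\,d\sigma=\ell(b)\Gamma(\sigma_k(P)).
$$
The integral over all $\sigma$ is zero, which proves (5).

Finally, apply (5) to each component of $s$. It shows that $\langle g,s\rangle$ is the inner product of $\Gamma(\sigma_k(P))$ with the difference at $b$ of the two pieces of $s$. That difference is zero by continuity. ∎

*Proof of Lemma 2.* Put $u=f-L_j(f,P^*)$. Its moments against affine functions on $S_j^*$ vanish, and $\|u\|\le C\delta$ there. The symmetric difference of $S_j(P)$ and $S_j^*$ has volume at most $C\|P-P^*\|$. On that set, $\|u\|\le C\delta+o(1)$ as $P\to P^*$.

Since $L_j(f,P)-L_j(f,P^*)$ is the fit of $u$ on $S_j(P)$, its norm is at most $(C\delta+o(1))\|P-P^*\|$. ∎

*Proof of Lemma 3.* We first identify the triangulation. Consider a sequence in $\mathcal A$ converging to $f^*$ in $L_2$. Pass to a subsequence for which the combinatorial structure and the boundary vertices are constant and all vertices converge.

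The limits of the $d$-simplices cover $D$, and so do those limits that have nonempty interior. On each such limit $f^*$ is affine. Since the pieces of $f^*$ are distinct, each such limit lies in a single $S_j^*$. There are at most $N$ limits, so there are exactly $N$ and they equal the $S_j^*$.

No two vertices have the same limit. This is clear for two boundary vertices. At an interior vertex, the solid angles of the incident simplices add up to a full angle, and this remains true in the limit. The limit point is thus interior, and these simplices account for every $S_j^*$ that contains it. A second vertex with the same limit would lie in one of these simplices, which would then degenerate.

It follows that the triangulations are $\mathcal T(P,\mathcal S)$ with $P\to P^*$. Since the original sequence was arbitrary, the first assertion holds for small $\rho$.

Now put $\delta=\|s-f^*\|_2$, and let $L_j$ be the pieces of $s$. Both $S_j(P)$ and $S_j^*$ contain a fixed ball, so $\|L-L^*\|\le C\delta$. The pieces of $s$ agree at its vertices, so $P=Y(L)$ and $\|P-P^*\|\le C\delta$. Since $f^*$ is Lipschitz, these bounds give $\|s-f^*\|_\infty\le C\delta$.

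Because $h$ is balanced,
$$
\langle h,s-f^*\rangle=\sum_j\int_{S_j^*}h\cdot(s-L_j).
$$
The $j$th integrand vanishes on $S_j(P)$. The rest of $S_j^*$ has volume at most $C\delta$, and the integrand there is at most $C\delta\|h\|_\infty$ in absolute value. ∎

*Proof of Proposition 1.* Polynomials are dense in $L_2(D)$, so the linear map $f\mapsto L(f,P^*)$ takes them onto the finite dimensional space of all lists. Fix a linear right inverse. It lets us correct a polynomial approximation to any function so that the error is balanced, with a correction bounded in $C^r$ by a constant times the uniform error.

Given $\delta>0$, choose in this way a polynomial $f_0=f^*+h_0$ with $h_0$ balanced and $\|h_0\|_\infty\le\delta$.

For small $\eta$, apply Lemma 1 to each $k$ with $\Gamma(\sigma)=\eta\gamma_k(\sigma/\eta)$. Let $g_\eta$ be the sum of the resulting $d$ functions. It is bounded independently of $\eta$ and supported on a set of volume $O(\eta)$. Hence it tends to zero in $L_p$ and in $L_2$. It is balanced because $\gamma_k(0)=0$.

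As $\eta\to0$, we have $\sigma_k(P^*+\eta\xi)/\eta\to n_k\cdot\xi_0$ in $C^r$ on $\|\xi\|\le R$. By (6),
$$
\frac{L(f_0+g_\eta,P^*+\eta\xi)-L^*}{\eta}\longrightarrow \partial_PL(f_0,P^*)\,\xi+\sum_kU^k\gamma_k(n_k\cdot\xi_0)
$$
in the same norm. Since $Y$ is smooth, the rescaled iteration for the target $f_0+g_\eta$ converges in $C^r$ to $\Phi(\xi)+J\xi$, where $\|J\|\le C\delta$ by Lemma 2. The matrices $H_i(L)$ converge uniformly to $H_i$. Thus (ii) holds for this target when we choose first $\delta$ and then $\eta$ sufficiently small.

With $\eta$ fixed, choose a polynomial $f=f_0+g_\eta+h_1$ such that $h_1$ is balanced, $\|h_1\|_\infty\le\delta$, and $h_1$ is small in $C^r(D)$. Pulling the integrals back to a reference simplex shows that $L(f,\cdot)$ depends continuously in $C^r$ on $f\in C^r(D)$. So (ii) persists. Our choices can also ensure that $\|f-f^*\|_p<\epsilon$ and $\|f-f^*\|_2\le\rho/4$, where $\rho$ comes from Lemma 3 with the neighborhood $\mathcal U$ of Lemma 1.

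It remains to prove (4). We have
$$
\|f-s\|_2^2-\|f-f^*\|_2^2=\|s-f^*\|_2^2-2\langle f-f^*,s-f^*\rangle .
$$
If $\|s-f^*\|_2>\rho$, the Cauchy–Schwarz inequality bounds the inner product by $\frac14\|s-f^*\|_2^2$. Otherwise Lemmas 3 and 1(ii) give $\langle g_\eta,s-f^*\rangle=0$, and Lemma 3 gives
$$
|\langle h_0+h_1,s-f^*\rangle|\le2C\delta\|s-f^*\|_2^2 .
$$
Taking $\delta\le1/(8C)$ completes the proof. ∎

*Proof of Lemma 4.* Let $\mathcal C$ be the closure of the compositions of layers, under convergence of all derivatives on compact sets. It is closed under composition. By Claim 3 it contains every invertible linear map. Composing a layer with $G^{-1}$ shows that it contains every smooth coordinatewise map, and hence all translations.

If $n\cdot v\ne0$, the map
$$
\nu\mapsto\nu+v\,(n\cdot\nu)^k \tag{8}
$$
acts coordinatewise in a basis consisting of $v$ and a basis of $n^\perp$. It therefore belongs to $\mathcal C$. By continuity this holds for all $n$ and $v$.

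After composing $T$ with an affine map, we may assume $T(0)=0$ and $T'(0)=I$. Then $T_t(\nu)=T(t\nu)/t$ is a smooth isotopy of embeddings from the identity to $T$. Its velocity extends to a compactly supported, time dependent vector field on $\mathbb R^d$. Approximate this field in $C^{r+1}$, on $[0,1]$ times a large ball, by a polynomial field $X(t,\nu)$. The time-one map of $X$ then approximates $T$ in $C^r(\mathbb B^d)$.

Powers of linear forms span the polynomials, so $X(t,\nu)$ is a finite sum of terms $v(t)(n\cdot\nu)^k$. Composing the corresponding maps (8), with $\tau v(t)$ in place of $v$, gives
$$
\nu\mapsto\nu+\tau X(t,\nu)+O(\tau^2),
$$
where the remainder is bounded in $C^{r+1}$ on compact sets. This map and its first $r$ derivatives form a consistent one-step method for the flow and its variational equations. The compositions of these steps therefore converge in $C^r(\mathbb B^d)$ to the time-one map as $\tau\to0$. They all belong to $\mathcal C$. ∎

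*Proof of Proposition 2.* By Lemma 4, choose layers $G\psi^{(1)},\dots,G\psi^{(m)}$ whose composition, applied in that order, is within $\epsilon/2$ of $T$. We may assume $m\ge2$, since the identity is a composition of layers by Claim 3.

Choose $a>1$ so that $(-a,a)^d$ contains $\mathbb B^d$ and all its successive images. Put $c_i=3ai(1,\dots,1)$ for $1\le i\le m$, and $c=c_{m+1}=c_1$. Define
$$
\psi(c_i+\nu)=\psi^{(i)}(\nu)+G^{-1}c_{i+1}\qquad(\nu\in[-a,a]^d).
$$
On $[-1,1]^d$, define $\psi(\nu)=\Delta\nu$ with $\Delta=t\operatorname{diag}(\pm1,1,\dots,1)$. Choose the sign and a large $t$ so that $A=G\Delta$ satisfies
$$
\det(I-A)<0,\qquad \|A^{-1}\|\le\frac1{4(\|c\|+2)}. \tag{9}
$$
In each coordinate, these definitions concern disjoint closed intervals. They therefore extend to functions $\psi_k\in C_c^\infty(\mathbb R)$.

The map $(\nu,\zeta)\mapsto(G\psi(\nu),0)$ carries $(c,0)+\mathcal B$ through the cubes centered at $c_2,\dots,c_m$ and applies the chosen layers in turn. It satisfies (i), and it satisfies (ii) with error $\epsilon/2$. Take $R$ large enough to contain all the sets involved in the interior of the ball. Both properties then persist for small $\delta$.

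For (iii), give $z=(\nu,\zeta)$ the norm $|z|=\max(\|\nu\|,\|\zeta\|)$. On $|z|\le1$ write $\Psi(z)=(A\nu,0)+(E_1(z),E_2(z))$. For small $\delta$, the remainder vanishes at $0$ and has Lipschitz constant at most $1/4$.

Fix $\nu^0\in c+\mathbb B^d$. On sequences $z^j=(\nu^j,\zeta^j)$, $j\ge1$, with $|z^j|\le2^{-j}$, consider the transformation
$$
\nu^j\mapsto A^{-1}\big(\nu^{j-1}-E_1(z^j)\big),\qquad \zeta^j\mapsto E_2(z^{j+1}).
$$
By (9), it preserves these bounds and is a contraction in the supremum norm. Its fixed point satisfies $\Psi(z^{j+1})=z^j$ and $\Psi(z^1)=(\nu^0,E_2(z^1))$. This is the required backward orbit. ∎

## 5 An Example That Defeats Regularization

Theorem 1 gives instability for all $\lambda$, but describes the long-term behavior only for $\lambda=0$. We now control that behavior for all $\lambda$ at once, including values that change between steps.

**Theorem 2.** *For each $d\ge2$ there are a convex polytope $D$, triangulated with one interior vertex, a polynomial diffeomorphism $f$ of $D$ onto its image, and nonempty open sets $U_1\subset U\subset D$ with the following properties.*

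*(a) The target $f$ has a unique best approximation in $\mathcal A$, and this approximation is invertible. Its interior vertex $p_0^*$ lies in the closure of $U$. For $d=2$, the set $U$ is a punctured disc centered at $p_0^*$.*

*(b) Start `minvar` in $U$ and use any $\lambda_k\ge0$ at step $k$. The iterates remain in $U$ and stay bounded away from $p_0^*$. If $\sum_k(1+\lambda_k)^{-1}=\infty$, in particular if the $\lambda_k$ are bounded, the iterates do not converge.*

*(c) Statement (b) holds with $U_1$ in place of $U$ if $f$ is replaced by any target sufficiently close to it in $L_1$, or by its samples on any sufficiently fine cubic grid.*

*Proof.* Let $e_k$ be the standard basis. Take $D=\operatorname{conv}\{e_k,-2e_k:1\le k\le d\}$, divided by the coordinate hyperplanes into $2^d$ simplices, and put
$$
f^*(x)=(|x_1|,\dots,|x_d|).
$$
The pieces are distinct, $p_0^*=0$, and $H_0=2^dI$. Let $S_0^*$ be the simplex in the positive orthant. Then $n_k=e_k$, and (1) gives
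$$
C_k=-(d+1)!\left(\tfrac12I+e_ke_k^T\right).
$$
These matrices are invertible. So on any ball, the map $\Phi$ of Proposition 1 can be any sum $\sum_k\phi_k(\xi_k)$ of smooth vector functions of single coordinates, each vanishing at $0$.

Write $\xi=(u,z)\in\mathbb R^2\times\mathbb R^{d-2}$, and define
$$
X(u,z)=\big(u_1-u_1^3-2u_2,\;\;u_2-u_2^3+2u_1,\;\;-5z\big).
$$
For small $\theta>0$, apply Proposition 1 with $\Phi=\mathrm{id}+\theta X$ on the ball of radius $3$, with $r=1$ and $\epsilon=\theta^2$. Inequality (4) shows that $f^*$ is the unique best approximation. In the coordinate $\xi=p_0/\eta$, put
$$
U=\{\|z\|<\|u\|<2\},\qquad U_1=U\cap\{\|u\|>1/4\}.
$$

The rescaled $M_0$ fixes $0$, so its difference from $\Phi$ is $O(\theta^2)\|\xi\|$. The matrix multiplying the displacement in (3) is $\frac{2^d}{2^d+\lambda}(I+O(\theta^2))$, uniformly in $\lambda$. Hence one step on $U$ has the form
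$$
\xi^+=\xi+\tau\big(X(\xi)+O(\theta)\|u\|\big),\qquad \tau=\frac{2^d\theta}{2^d+\lambda}\le\theta, \tag{10}
$$
with constants independent of $\lambda$.

The radial and angular components of the first two entries of $X$, divided by $\|u\|$, are
$$
a(u)=1-\frac{u_1^4+u_2^4}{\|u\|^2},\qquad \omega(u)=2+\frac{u_1u_2(u_1^2-u_2^2)}{\|u\|^2}.
$$
On $U$ we have $1-\|u\|^2\le a(u)\le1-\frac12\|u\|^2$ and $1\le\omega(u)\le3$. Equation (10) gives
$$
\begin{aligned}
\|u^+\|&=\big(1+\tau(a(u)+O(\theta))\big)\|u\|,\\
\|z^+\|&\le\big(1-\tau(5+O(\theta))\big)\|u\|,\\
\arg u^+-\arg u&=\tau(\omega(u)+O(\theta)).
\end{aligned}
$$
Fix $\theta$ sufficiently small. Since $a\ge-3$, we have $\|z^+\|<\|u^+\|$. The norm $\|u\|$ increases when it is at most $1/2$, decreases when it is at least $3/2$, and always changes by less than $1/4$. Thus $U$ and $U_1$ are invariant, and $\min(\|u\|,1/4)$ never decreases.

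Each step advances the angle by between $\tau/2$ and $4\tau$. If $\sum_k(1+\lambda_k)^{-1}=\infty$, the orbit makes infinitely many turns while staying away from $u=0$. This proves (b).

On $U_1$, estimate (10) needs only uniform closeness of $M_0$ and $H_0(L)$ to their values for $f$. It therefore survives any sufficiently small uniform perturbation of the fits, with a threshold independent of $\lambda$. A small $L_1$ change in the target is such a perturbation. So is sampling on a fine grid: the normal equations are then Riemann sums, and the grid cells meeting the boundaries of the simplices have total volume tending to zero uniformly in $P$. This proves (c).

Finally, replace $f$ by $x+\mu f(x)$ as in Section 3. This gives the invertibility assertions and only rescales the $\lambda_k$. ∎

## 6 Conclusion

For $d\ge2$, the local convergence theorem of [6] does not extend to targets that have a best approximation. It fails even for polynomial diffeomorphisms whose unique best approximation is a fixed point of the algorithm. The cause is that the vertex update responds to a component of the target which is orthogonal to all nearby continuous approximations.

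The examples have two limitations. The target is chosen after the mesh, and we give no bound on its degree. Also, the nonconvergent orbits remain near the best mesh, so they show failure of convergence and not a large loss of accuracy. Whether one fixed smooth target can produce this behavior on arbitrarily fine meshes is not settled here.

## A Properties of Triangulations and Matrix Products

### A.1 Existence of hinged facets

**Claim 1.** *If a triangulation of $D$ has an interior vertex, then some $d$-simplex has exactly one interior vertex.*

*Proof.* A simplex with a facet in $\partial D$ has at most one interior vertex, and some simplex has at least one. Since $D$ is a connected manifold, these simplices are joined by a chain in which consecutive simplices share a facet. Along the chain, the number of interior vertices changes by at most one at each step. ∎

### A.2 Almost every function is regular

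**Claim 2.** *Fix a combinatorial structure with an interior vertex. In the open set of vertex positions and values that define a PL function on a triangulation, with boundary positions also allowed to vary, the regular parameters contain an open set of full measure. On a uniform planar mesh of squares cut along parallel diagonals, having an interior vertex, almost every choice of values is regular.*

*Proof.* Fix $S_0^*$ and work on one connected component of the parameter set. There, volumes are determinants with fixed signs. It suffices to show that the rational functions expressing regularity do not vanish identically. We test them on scalar hat functions multiplied by a fixed unit vector.

Two given pieces differ for the hat function of a vertex that belongs to only one of the two simplices.

For the hat function of $p_i$, the derivative in any direction $y\ne0$ is negative on one incident simplex and positive on another. Hence $y^TH_iy>0$. So distinctness and nondegeneracy hold generically.

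Next put $V=[v_1\ \cdots\ v_d]$. We show that $V^TH_0V$ generically has no zero entry. Its diagonal entries are positive. For $l\ne k$, use the hat function $\varphi$ of $b_l$, and consider the simplices containing $p_0$. On those that contain $b_l$, we have $\partial_{v_l}\varphi=1$. On the others, $\varphi$ vanishes. On those that contain $b_k$, we have $\partial_{v_k}\varphi=0$. Therefore
$$
v_l^TH_0v_k=(1-\vartheta)\,v_k\cdot y,\qquad y=\sum_{S_j\ni p_0,b_l;\ S_j\not\ni b_k}\nabla\varphi|_{S_j}, \tag{11}
$$
where $\vartheta<1$ is the fraction of the simplices at $p_0$ that contain $b_l$. The vector $y$ does not depend on the position of $b_k$. It is nonzero, because the sum includes $S_k$ and so $v_l\cdot y\ge1$. Thus (11) is nonzero for generic $b_k$.

If $|S_k^*|=|S_0^*|$ for $1\le k\le d$, then (1) reduces to
$$
G=\frac{d+1}{|S_0^*|}\,(V^TH_0V)^{-1}\operatorname{diag}\big(\|\kappa_k\|^2\big). \tag{12}
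$$
Start with parameters satisfying all the generic conditions established so far. Replace each $b_k$ by $p_0^*+t_kv_k$, with $t_k>0$, and extend its value affinely along the same ray. The affine pieces at $p_0^*$ and the matrix $H_0$ do not change. The ratio $|S_0^*|/|S_k^*|$ is multiplied by $t_k$, so we can make all these ratios equal to one.

The result need not triangulate a domain globally. However, $G$ depends only on the simplices at $p_0^*$, whose orientations are preserved, so it is still given by the same rational formula. By (12), at these parameters $G$ is invertible and $G^{-1}$ has no zero entry. Hence $\det G$ and all cofactors of $G$ are nonzero rational functions.

On the uniform planar mesh the volumes are already equal. For $l=1$ and $k=2$, the sum in (11) has one term, from the triangle with vertices $p_0^*$, $p_0^*+v_1$ and $p_0^*+v_1-v_2$. It gives $v_2\cdot y=1$. So no vertex has to be moved, and almost every choice of values is regular. ∎

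### A.3 Products of one matrix with diagonal matrices

**Claim 3.** *Let $G$ be invertible, and suppose $G^{-1}$ has no zero entry. The products $G\Delta_1G\Delta_2\cdots G\Delta_m$, with $m\ge1$ and each $\Delta_i$ invertible and diagonal, include the identity and are dense in $GL_d(\mathbb R)$.*

*Proof.* A *word in $A$* is a product of copies of $A$ and invertible diagonal matrices that contains at least one copy of $A$. We first show, by induction on $d\ge1$, that every invertible $A$ has a word equal to $I$. The case $d=1$ is immediate.

View the sets of nonzero positions of $A$ and $A^{-1}$ as relations $\mathcal R$ and $\mathcal R'$ on $\{1,\dots,d\}$. Each contains the graph of a permutation, so its $d!$th power is reflexive. For $m=d\cdot d!$, both $\mathcal R^m$ and $(\mathcal R')^m$ are therefore reflexive and transitive.

For generic diagonal matrices, $W=A\Delta_1A\cdots\Delta_{m-1}A$ has support $\mathcal R^m$, because different paths contribute different monomials to each entry. Likewise $W^{-1}$ has support $(\mathcal R')^m$. The matrices supported in a reflexive transitive relation form an algebra containing $I$, and this algebra contains the inverses of its invertible elements. Thus $W$ and $W^{-1}$ have the same support.

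We can now choose an invertible diagonal $\Delta$ with $\Delta We_1=W^{-1}e_1$. The word $W_1=W\Delta W$ fixes $e_1$. Apply the same argument to $W_1^T$ and transpose. This gives a word $W_2$ in $W_1$ with $e_1^TW_2=e_1^T$. Every word in $W_1$ preserves the line through $e_1$, so $W_2=1\oplus A'$. Applying the induction hypothesis to $A'$ gives a word in $A$ equal to $I$.

Take $A=G$. After a cyclic permutation of the factors, we have $G\Delta_1\cdots G\Delta_m=I$. The semigroup of products in the claim therefore contains $I$, all invertible diagonal matrices, and $G^{-1}$. So it is a group.

Its closure in $GL_d(\mathbb R)$ is a Lie subgroup. The Lie algebra contains the diagonal matrices and each $G^{-1}e_ke_k^TG$, and it is invariant under diagonal conjugation. It therefore contains $e_ie_j^T$, for $i\ne j$, whenever $(G^{-1})_{ik}G_{kj}\ne0$ for some $k$. Such a $k$ always exists, since every column of $G$ is nonzero. The Lie algebra thus contains all matrices. The group also contains a reflection, so its closure is $GL_d(\mathbb R)$. ∎
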